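\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{\bf The Value of Noisy Mode Forecasts for Stabilization of Markov Jump Linear Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact forecast of the mode removes the effect of an input delay $d$ on the mean square stabilizability of a Markov jump linear system (MJLS). This paper determines how much a noisy forecast can do. Its value is defined as the largest factor, over all plants of all dimensions, by which it lowers the optimal mean square growth rate. We assume that the mode chain has positive transition probabilities, and that each mode is forecast through a fixed finite memoryless channel which is informative and has an output compatible with every mode. For forecasts reaching a fixed number $r$ of steps beyond the time at which the input acts, the value tends to $1/\alpha$ as $d\to\infty$. Here $\alpha$ is the decay rate of the probability that no forecast rules out a mode. If no mode is ever ruled out, the logarithm of the value is $(\log d-\log\log d+O(1))/d$, however accurate the channel is, and the value stays away from one only if $r$ is at least proportional to $d$. A dimension-free bound on the tolerable delay follows. The limit $1/\alpha$ also holds for every moment of order $p\geq1$. For channels that rule out no mode, the upper bound extends to all ergodic chains, up to a bounded shift of the delay.

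\bigskip
\noindent\textbf{Keywords:} Stabilization, Markov jump linear system, input delay, mode forecast, value of information.
\end{abstract}

\section{Introduction}

Markov jump linear systems describe plants whose parameters change abruptly, for example through component faults or changes in a communication channel. If the controller sees the mode and acts at once, their mean square stabilizability is characterized by coupled Riccati equations \cite{CFM05}. With an input delay, the controller must commit to an input before it knows the mode in which that input will act.

For deterministic plants, a known delay is compensated by predicting the state \cite{Art82}. For stochastic plants, delay can destroy stabilizability. Riccati-type conditions for systems with multiplicative noise and input delay were obtained in \cite{ZLXF15}, and delay combined with packet loss was studied in \cite{TLZ15}. Mode observations delayed by one step were treated in \cite{MMB08,ZD19}. The starting point of the present paper is the work of Han, Li and Zhang \cite{HLZ18,HLZ19}, who derived coupled Riccati equations for the optimal control and stabilization of MJLSs with an arbitrary constant input delay.

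When such a plant cannot be stabilized, a natural remedy is to predict the mode, using a fault indicator, a channel probe or another additional sensor. Exact knowledge of the next $d$ modes restores the delay-free problem. Real forecasts are noisy, and much less is known about them. In \cite{CFT15}, controllers based on a noisy mode detector were designed for a given plant without input delay. In \cite{RS19}, the value of side information was computed for scalar delay-free systems with independent random input gains. Side information and lookahead for vector systems were proposed for further study in \cite{ACR21}. In the different setting of coded state measurements, \cite{SM06} showed that moment stability requires the error probability to decay exponentially with the decoding delay. These works leave two questions unanswered: 1) How much of the loss caused by input delay can a noisy mode forecast recover, for the plant best suited to use it? 2) Which property of the forecast decides this?

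In this paper we answer both questions for long delays, when the chain has positive transition probabilities and the forecast channel is finite and memoryless. Let $K$ be the largest factor by which the forecast lowers the optimal growth rate of any plant. If some output of the channel is compatible with every mode, we prove that
\[
(\alpha K-1)K^{d-1}\leq C .
\]
Here $\alpha$ is the decay rate of the probability that no forecast rules out a mode. The explicit constant $C$ depends only on the chain, the channel and the number of steps by which the forecast reaches beyond the delay. For $\alpha=1$ this inequality has the form of the delay threshold of a scalar plant with a noisy input gain, which belongs to the setting of \cite{ZLXF15,TLZ15}. The new point is that it holds for all plants of all dimensions. It is asymptotically sharp. Thus, under a long delay, a forecast of the delay window keeps a value above one exactly when it sometimes excludes a mode with certainty. The proof constructs one linear map, independent of the plant, which converts a controller that uses the forecast into one that does not.

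Section 2 states the problem and reduces it to the construction of this map. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendices.

Notations: $|\cdot|$ is the Euclidean norm. $\E$, $\Pp$ and $\Var$ denote expectation, probability and variance. $\|\cdot\|$ is the $L^2$ norm of a random variable or the induced operator norm. For a sequence, $\theta_{\leq s}$ collects the terms with index at most $s$, and $\theta_{>s}$, $\theta_S$, etc.\ are defined likewise. Logarithms are natural. The letter $C$ without a subscript denotes a constant that may change from line to line.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

As in \cite{HLZ19}, consider
\begin{equation}
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d),\label{sys}
\end{equation}
where $x(k)\in\mathbb{R}^n$, $u(k)\in\mathbb{R}^m$ and $d\geq1$. The initial data $x(0),u(-d),\ldots,u(-1)$ are known. The mode $\theta(k)$ is an irreducible aperiodic Markov chain on $\Theta=\{1,\ldots,L\}$, $L\geq2$, with transition matrix $\Pi=(\lambda_{ij})$. It starts from its stationary law $\pi$. A \emph{plant} is a choice of $n$, $m$ and $(A_i,B_i)_{i\in\Theta}$.

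The forecast of $\theta(t)$ is a variable $y(t)$ in a finite set $Y$. Given the mode sequence, the $y(t)$ are independent and
\[
\Pp(y(t)=y\mid\theta)=W_{\theta(t)y},
\]
where $W$ is a stochastic matrix with no zero column.

\begin{definition}
Let $r\geq0$ be an integer. A controller with forecast chooses $u(k)$ as an arbitrary function of the initial data, of $\theta(0),\ldots,\theta(k)$ and of $y(0),\ldots,y(k+d+r)$. It is forecast-free if it does not use $y$. The optimal growth rate
\[
\sup_{\text{\rm initial data}}\ \inf_{u}\ \limsup_{N\to\infty}\big(\E|x(N)|^2\big)^{1/N}
\]
is denoted by $\rho^W_{d,r}$ for controllers with forecast and by $\rho_d$ for forecast-free controllers. The system is mean square stabilizable in a given class if the corresponding rate is less than one.
\end{definition}

The states $x(0),\ldots,x(k)$ are functions of the data available at time $k$. Hence nonlinear, dynamic and time-varying state feedback is included. For $r=0$ the model also describes a controller that acts without delay, receives exact measurements $d$ steps late, and has a noisy detector of the current mode.

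\begin{definition}
The value $K_{d,r}$ of the forecast is the smallest $K$ such that $\rho_d\leq K\rho^W_{d,r}$ for every plant. If there is no such $K$, the value is infinite.
\end{definition}

The value depends only on $\Pi,W,d,r$. It is at least one and is nondecreasing in $r$. Multiplying all $A_i$ by $a$ multiplies both rates by $a^2$. So $K_{d,r}$ is also the largest factor by which the forecast can enlarge the stabilizable range of $a^2$.

Let
\[
Y_0=\{y\in Y: W_{iy}>0\ \text{for all }i\}
\]
be the set of outputs that exclude no mode. Except in Theorem 3, we use the following assumptions.

\begin{assumption}
$\lambda\triangleq\min_{i,j}\lambda_{ij}>0$.
\end{assumption}

\begin{assumption}
$Y_0$ is nonempty, and the rows of $W$ are not all equal.
\end{assumption}

Assumption 2 removes two degenerate cases. If the rows are equal, the forecast is independent of the modes and has value one. If $Y_0$ is empty, the value is infinite (see Appendix D).

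Put $\varepsilon=\min\{W_{iy}:i\in\Theta,\,y\in Y_0\}$, so that $0<\varepsilon<1$, and put $e_i=\sum_{y\in Y_0}W_{iy}$. Define
\begin{align}
\alpha&=\text{the spectral radius of }\ \Pi\,\mathrm{diag}(e_1,\ldots,e_L),\label{alpha}\\
\kappa&=\min_{\tau}\max_i\sum_{y\in Y_0}\frac{\tau_y^2}{W_{iy}},\label{kappa}
\end{align}
where $\tau$ ranges over the probability vectors on $Y_0$. By the Perron--Frobenius theorem, $0<\alpha\leq1$, and $\alpha=1$ exactly when $W$ has no zero entry. The sum in (\ref{kappa}) is at least one, with equality only if $\tau$ is the $i$th row of $W$. Hence $\kappa>1$. Taking a point mass for $\tau$ gives $\kappa\leq1/\varepsilon$.

\medskip
\textbf{Problem 1}: Determine how $K_{d,r}$ depends on the delay $d$, the additional horizon $r$ and the channel $W$.

\subsection{Preliminaries}

Take $N$ consecutive times, relabel them $1,\ldots,N$, and write $\theta_t,y_t$ for the corresponding variables. Indices outside this range are ignored. Let $\cH_N$ be the space of real functions of $(\theta,y)$ with the $L^2$ norm, and let $\cX_N$ be the subspace of functions of $\theta$ alone.

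Under Assumption 1 the support of $(\theta,y)$ is the product set $\{(i,y):W_{iy}>0\}^N$. So tensor products of operators on disjoint time intervals are well defined. Let $\Pp_I$ be the law of the variables in an interval $I$. For adjacent intervals $I$ and $J$, the ratio of $\Pp_{I\cup J}$ to $\Pp_I\otimes\Pp_J$ has the form $\lambda_{ij}/\pi_j$. Since $\pi_j\geq\lambda$,
\begin{equation}
\lambda\,\Pp_I\otimes\Pp_J\leq\Pp_{I\cup J}\leq\lambda^{-1}\Pp_I\otimes\Pp_J.\label{cut}
\end{equation}
It follows that a tensor product of operators on three adjacent intervals has squared norm at most $\lambda^{-4}$ times the product of the three squared norms.

\begin{definition}
A $(d,r)$-transfer is a linear map $G:\cH_N\to\cX_N$ with the following properties.

(T1) $Gf=f$ for all $f\in\cX_N$.

(T2) For each $s\in\{1,\ldots,N\}$ and each function $g$ of $(\theta_{\leq s-d},y_{\leq s+r})$, there is a function $\tilde g$ of $\theta_{\leq s-d}$ such that $G(gf)=\tilde gf$ for all functions $f$ of $\theta_{\geq s}$.
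\end{definition}

In (T2), $g$ stands for an input that acts at time $s$, and $f$ for its coefficient in the final state.

\begin{lemma}
If there are $(d,r)$-transfers $G_N$ and a constant $M$ with $\|G_N\|^2\leq MK^N$ for all $N$, then $K_{d,r}\leq K$.
\end{lemma}
\emph{Proof}. See Appendix A.

\begin{remark}
The simplest transfer is $GF(\theta)=\sum_yF(\theta;y)\prod_t\tau_{y_t}$, with $\tau$ optimal in (\ref{kappa}). The Cauchy--Schwarz inequality for fixed $\theta$ gives $\|G\|^2\leq\kappa^N$. Hence
\begin{equation}
K_{d,r}\leq\kappa\leq1/\varepsilon.\label{easy}
\end{equation}
The number $\log\kappa$ is the supremum over input laws of the R\'enyi umlaut information of order two, as defined in \cite{GOR25}.
\end{remark}

\section{Main Results}

The transfer in Remark 1 pays a constant factor at every step. To improve on it, we first show that the forecasts in an interval of any length can be removed at a bounded total cost, while respecting the order in which the modes become known.

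\begin{lemma}
Under Assumptions 1 and 2, for every $b\geq1$ there is a linear map $\Lambda_b:\cH_b\to\cX_b$ such that:

1) $\Lambda_bf=f$ for $f\in\cX_b$;

2) for $0\leq j\leq b$, it maps functions of $(\theta_{\leq j},y)$ to functions of $\theta_{\leq j}$;

3) $\|\Lambda_b\|^2\leq\varepsilon^{-4/\lambda}$.
\end{lemma}
\emph{Proof}. See Appendix B.

\medskip
The map $\Lambda_b$ need not preserve the coefficients $f$ in (T2), so it is not itself a transfer. It is a building block for the following construction. Set
\begin{equation}
C_r=8\lambda^{-8}\varepsilon^{-r-1-4/\lambda}.\label{Cr}
\end{equation}

\begin{lemma}
Let Assumptions 1 and 2 hold, let $0\leq r<d$, and let $K>0$ satisfy $(\alpha K-1)K^{d-1}>C_r$. Then there are $(d,r)$-transfers $G_N$ and a constant $M$ with $\|G_N\|^2\leq MK^N$ for all $N$.
\end{lemma}
\emph{Proof}. See Appendix C.

\medskip
We can now solve Problem 1 for long delays.

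\begin{theorem}
Under Assumptions 1 and 2, for all $d\geq1$ and $r\geq0$,
\begin{equation}
(\alpha K_{d,r}-1)K_{d,r}^{\,d-1}\leq C_r.\label{main}
\end{equation}
For fixed $r$ we have $\lim_{d\to\infty}K_{d,r}=1/\alpha$. More precisely:

1) If $W$ has a zero entry, then $\alpha<1$ and
\begin{equation}
\lambda^{1/d}\leq\alpha K_{d,r}\leq1+C_r\alpha^{d-1}.\label{zero}
\end{equation}

2) If $W$ has no zero entry, then, for fixed $\Pi$, $W$ and $r$, as $d\to\infty$,
\begin{equation}
\log K_{d,r}=\frac{\log d-\log\log d+O(1)}{d}.\label{law}
\end{equation}

In both cases the lower bound is achieved by the scalar plant
\begin{equation}
x(k+1)=x(k)+u_{\theta(k)}(k-d),\label{scalar}
\end{equation}
whose input $(u_1,\ldots,u_L)$ ranges over the subspace $\sum_i\pi_iu_i=0$.
\end{theorem}
\emph{Proof}. See Appendix D.

\begin{corollary}
Let Assumptions 1 and 2 hold. Suppose that a plant has $\rho_{d_0}\geq\sigma>1/\alpha$ for some $d_0\geq1$. If it is mean square stabilizable with forecast at a delay $d\geq d_0$, then
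\begin{equation}
d\leq1+\frac{\log\big(C_r/(\alpha\sigma-1)\big)}{\log\sigma}.\label{margin}
\end{equation}
\end{corollary}
\emph{Proof}. A controller for a longer delay can be imitated at a shorter delay, so $\rho_d$ is nondecreasing in $d$. Thus $\sigma\leq\rho_d\leq K_{d,r}$, and (\ref{main}) gives $(\alpha\sigma-1)\sigma^{d-1}\leq C_r$. \hfill$\square$

\begin{remark}
Suppose that $W$ has no zero entry and that $\rho_{d_0}>1$. For fixed $\Pi$ and $r$, (\ref{margin}) shows that the tolerable delay grows at most like $\log(1/\varepsilon)$ as the forecast is made more accurate. The plant enters this bound only through $d_0$ and $\rho_{d_0}$.
\end{remark}

The next result shows what is gained by forecasting beyond the delay window.

\begin{theorem}
Under Assumptions 1 and 2, for all $d\geq1$ and $r\geq0$,
\begin{equation}
\big(\lambda^2\kappa^{r+1}\big)^{1/(r+d)}\leq K_{d,r}\leq\kappa.\label{horizon}
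\end{equation}
In particular $K_{d,r}\to\kappa$ as $r/d\to\infty$. If the modes are independent, the factor $\lambda^2$ can be omitted, so that $K_{1,r}=\kappa$.

If $W$ has no zero entry, there are positive constants $c,C,d_0$, depending only on $\Pi$ and $W$, such that for all $d\geq d_0$ and $r\geq0$,
\begin{equation}
c\,\frac{r+\log d}{r+d}\leq\log K_{d,r}\leq C\,\frac{r+\log d}{r+d}.\label{order}
\end{equation}
\end{theorem}
\emph{Proof}. See Appendix E.

\medskip
Finally, we treat chains with forbidden transitions, and moments other than the second.

\begin{theorem}
Let $\Pi$ be irreducible and aperiodic, and let $h$ be the least positive integer such that $\Pi^h$ has no zero entry. Suppose that $W$ has no zero entry. Then there are constants $C$ and $d_0$, depending only on $\Pi,W,r$, such that for every plant and every $d\geq d_0$,
\begin{equation}
\rho_{d-2h}\leq\exp\Big(\frac{\log d-\log\log d+C}{d}\Big)\rho^W_{d,r}.\label{ergodic}
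\end{equation}
In particular, for every plant and fixed $r$, the rates $\rho_d$ and $\rho^W_{d,r}$ have the same limit as $d\to\infty$.
\end{theorem}
\emph{Proof}. See Appendix F.

\begin{theorem}
Let Assumptions 1 and 2 hold and let $1\leq p<\infty$. Define $K^{(p)}_{d,r}$ as in Definitions 1 and 2, with $\E|x(N)|^p$ in place of $\E|x(N)|^2$. Then $\lim_{d\to\infty}K^{(p)}_{d,r}=1/\alpha$ for every fixed $r$.
\end{theorem}
\emph{Proof}. See Appendix G.

\section{Numerical Examples}

First let the modes be independent fair signs, let $r=0$, and consider
\[
x(k+1)=ax(k)+\theta(k)u(k-d).
\]
A forecast-free controller cannot change the mean of the state, so $\rho_d=a^2$. Let $y(t)$ be a sign that differs from $\theta(t)$ with probability $\delta\in(0,1/2)$. By scaling, it is enough to compute $\rho^W_{d,0}$ for $a=1$.

Put $\mu=1-2\delta$, $v(t)=y(t)u(t-d)$ and $\nu(t)=\theta(t)y(t)-\mu$. The $\nu(t)$ are independent and centered, and they are independent of $y$. The plant becomes $x(t+1)=x(t)+(\mu+\nu(t))v(t)$, a multiplicative noise system as in \cite{ZLXF15}. With zero initial inputs, the predictor $\hat x(t)=x(t)-\sum_{t-d<j<t}\nu(j)v(j)$ satisfies
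\[
\E\hat x(t+1)^2=\E(\hat x(t)+\mu v(t))^2+(1-\mu^2)\E v(t+1-d)^2.
\]
For $1\leq K<1/\rho^W_{d,0}$, multiply by $K^t$, sum over $t$ and minimize over each $v(t)$. This gives $(K-1)K^{d-1}\leq\mu^2/(1-\mu^2)$. If $K$ is the root of
\[
(K-1)K^{d-1}=\frac{\mu^2}{1-\mu^2},
\]
the feedback $v=-(1-1/K)\hat x/\mu$ achieves the rate $1/K$. So the original plant is stabilizable exactly when $a^2$ is below this root.

For comparison, take a forecast that is silent with probability $0.9$ and otherwise reports the true mode. Then $\alpha=0.9$ and $\kappa=1/0.9$. Waiting for the first report attains the bound (\ref{easy}) at every delay. The thresholds for $a^2$ are as follows.

\begin{center}
\begin{tabular}{lccccc}
\hline
Forecast & $d=1$ & $d=2$ & $d=10$ & $d=100$ & $d=1000$\\
\hline
Wrong with probability $0.1$ & 2.78 & 1.92 & 1.25 & 1.039 & 1.006\\
Wrong with probability $10^{-6}$ & $2.5\times10^5$ & 500.5 & 3.58 & 1.155 & 1.017\\
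Silent with probability $0.9$ & 1.111 & 1.111 & 1.111 & 1.111 & 1.111\\
\hline
\end{tabular}
\end{center}

At a long enough delay, the forecast that is usually silent is better than the one that errs once in a million steps. By Theorem 1, no choice of plant prevents the first two rows from tending to one.

Next take the chain used in \cite{HLZ19},
\[
\Pi=\begin{bmatrix}0.9&0.1\\0.3&0.7\end{bmatrix},
\]
with an alarm that announces mode 2 with probability $1/2$ and never sounds for mode 1. Then $(e_1,e_2)=(1,1/2)$, $\alpha\approx0.926$ and $\kappa=2$. For fixed $r$, the value of the alarm tends to $1/\alpha\approx1.080$ as $d\to\infty$. For fixed $d$, it tends to $2$ as $r\to\infty$. An arbitrarily small positive false alarm probability changes the first limit to $1$.

\section{Conclusion}

For chains with positive transition probabilities and finite memoryless channels, we have found the long-delay value of a mode forecast over all jump linear plants. When the forecast reaches a fixed distance beyond the delay window, its limiting value is determined by the outputs that exclude a mode. Without such outputs, an informative forecast has logarithmic value asymptotic to $(\log d)/d$. The results do not cover schemes that encode long blocks of modes before transmission. The constant $C_r$ has not been optimized, and we do not know whether the shift of the delay in Theorem 3 is necessary.

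\appendix

\section{Proof of Lemma 1}

\emph{Proof}. (1) We begin with a restart argument, which does not use Assumption 1. Suppose that for every $N>d$, and for each coordinate vector as $x(0)$ with zero initial inputs, some forecast-free controller gives $\E|x(N)|^2\leq C\sigma^N$. We claim that $\rho_d\leq\sigma$.

Fix $N$. Superposition gives a controller, linear in $x(0)$, with $\E|x(N)|^2\leq nC\sigma^N|x(0)|^2$. The inputs $u(N-d),\ldots,u(N-1)$ do not affect $x(N)$, and we set them to zero. The controller can then be restarted at times $N,2N,\ldots$. Given the past, the law of the next $N$ modes is at most $1/\min_i\pi_i$ times their stationary law. Hence
\[
\E|x((j+1)N)|^2\leq\frac{nC\sigma^N}{\min_i\pi_i}\,\E|x(jN)|^2.
\]
Within a period, the state is bounded by a constant times its norm at the start of the period. For nonzero initial inputs, put $u(0)=\cdots=u(d-1)=0$ and begin at time $d$. Thus $\rho_d\leq(nC/\min_i\pi_i)^{1/N}\sigma$, and letting $N\to\infty$ proves the claim.

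(2) Let $\sigma>\rho^W_{d,r}$. For each coordinate vector as $x(0)$, with zero initial inputs, choose a controller with forecast such that $\E|x(N)|^2\leq C\sigma^N$ for all $N$. We have
\begin{equation}
x(N)=A_{\theta(N-1)}\cdots A_{\theta(0)}x(0)+\sum_{s=d}^{N-1}A_{\theta(N-1)}\cdots A_{\theta(s+1)}B_{\theta(s)}u(s-d).\label{voc}
\end{equation}
The coefficient of $u(s-d)$ involves only modes at times $s$ and later. The input itself involves modes up to time $s-d$ and forecasts up to time $s+r$.

Apply $G_{N+r}$, on the times $0,\ldots,N+r-1$, to each entry of (\ref{voc}). By (T1) and (T2), the result is (\ref{voc}) with each input replaced by a function of $\theta(0),\ldots,\theta(s-d)$. It is therefore the final state of a forecast-free controller. Its second moment is at most $MK^{N+r}C\sigma^N$. Part (1) gives $\rho_d\leq K\sigma$, and we let $\sigma$ decrease to $\rho^W_{d,r}$. \hfill$\square$

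\section{Proof of Lemma 2}

\emph{Proof}. (1) We first prove that for $f\in\cX_b$ and $0\leq j\leq b$,
\begin{equation}
\E\Var(f\mid\theta_{\leq j})\leq\varepsilon^{-4/\lambda}\,\E\Var(f\mid\theta_{\leq j},y).\label{var}
\end{equation}
We reveal coordinates gradually, as in the methods of spectral independence and localization \cite{ALO20,CE22}.

Let $S$ be a random set, independent of $\theta$. It contains $1,\ldots,j$ and omits each $t>j$ independently with probability $z$. For a fixed set $S$ put $\psi(S)=\E\Var(f\mid\theta_S)$, and let $\phi(z)$ be the average of $\psi(S)$. Then $\phi(1)$ is the left side of (\ref{var}).

Fix $y^\circ\in Y_0$. For $z=\varepsilon$, the forecasts can be generated from $(S,\theta_S)$ as follows. Put $y_t=y^\circ$ for $t\notin S$. For $t\in S$ with $t>j$, draw $y_t$ with probabilities $(W_{\theta_ty}-\varepsilon1_{\{y=y^\circ\}})/(1-\varepsilon)$. For $t\leq j$, draw it with probabilities $W_{\theta_ty}$. This gives the correct joint law of $(\theta,y)$, so
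\begin{equation}
\phi(\varepsilon)\leq\E\Var(f\mid\theta_{\leq j},y).\label{erase}
\end{equation}

Differentiating the polynomial $\phi$ gives
\begin{equation}
z\frac{d\phi}{dz}=\E\sum_{t\notin S}\big[\psi(S)-\psi(S\cup\{t\})\big].\label{russo}
\end{equation}
For fixed $S$, the bracket equals $\E g_t^2$, where $g_t=\E[f\mid\theta_S,\theta_t]-\E[f\mid\theta_S]$.

Now fix $S$ and $\theta_S$, and work under the conditional law. The modes form an inhomogeneous Markov chain. Each of its transition matrices has the form
\[
\frac{\lambda_{il}w_l}{\sum_{k}\lambda_{ik}w_k}\geq\lambda w_l
\]
for a probability vector $w$. Thus, with probability $\lambda$ and independently of $\theta_t$, the next mode is drawn from $w$. Let $g$ be a centered function of $\theta_t$. If we condition on $\theta_{t+1}$ and on whether this event occurred, the conditional mean of $g$ is zero on the event. Hence $\|\E[g\mid\theta_{t+1}]\|\leq\beta\|g\|$, where $\beta=\sqrt{1-\lambda}$. By the Markov property, $|\E g_tg_s|\leq\beta^{|t-s|}\|g_t\|\|g_s\|$. Therefore
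\[
\Big\|\sum_tg_t\Big\|^2\leq\frac{1+\beta}{1-\beta}\sum_t\|g_t\|^2\leq\frac4\lambda\sum_t\|g_t\|^2.
\]
Since $\sum_t\|g_t\|^2=\E[(f-\E f)\sum_tg_t]$, the Cauchy--Schwarz inequality yields $\sum_t\|g_t\|^2\leq(4/\lambda)\Var f$.

Averaging over $\theta_S$ and $S$ in (\ref{russo}) gives $z\,d\phi/dz\leq(4/\lambda)\phi$. So $z^{-4/\lambda}\phi(z)$ is nonincreasing. Together with (\ref{erase}), this proves (\ref{var}).

(2) Passing from (\ref{var}) to one operator that works for all $j$ is a finite-dimensional interpolation problem of the type studied in \cite{Arv75}. We use Parrott's theorem \cite{Par78}: if the first row and the first column of a $2\times2$ block operator between Hilbert spaces have norm at most $c$, then the remaining block can be chosen so that the whole operator has norm at most $c$.

Put $c=\varepsilon^{-2/\lambda}$. Let $X_j$ and $H_j$ be the spaces of functions of $\theta_{\leq j}$ and of $(\theta_{\leq j},y)$, with $X_{-1}=H_{-1}=\{0\}$. Let $R_j$ be the orthogonal projection of $\cX_b$ onto $\cX_b\ominus X_j$. By (\ref{var}), and trivially for $j=-1$,
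\begin{equation}
\|R_jf\|\leq c\|f+g\|\qquad(f\in\cX_b,\ g\in H_j).\label{dist}
\end{equation}
For $j=b,b-1,\ldots,-1$ we construct $T_j:\cH_b\to\cX_b\ominus X_j$ such that
\[
\|T_j\|\leq c,\qquad T_j(f+g)=R_jf\quad(f\in\cX_b,\ g\in H_j),
\]
and $R_{j+1}T_j=T_{j+1}$ for $j<b$. Start with $T_b=0$.

Suppose that $T_{j+1}$ is given. Split the domain into $\cX_b+H_j$ and its orthogonal complement. Split the range into $\cX_b\ominus X_{j+1}$ and $X_{j+1}\ominus X_j$. The first row of $T_j$ must be $T_{j+1}$. The first column must be the map $f+g\mapsto R_jf$, which by (\ref{dist}) is well defined and has norm at most $c$. The two prescriptions agree on their common block because $H_j\subset H_{j+1}$. Parrott's theorem now gives $T_j$.

Take $\Lambda_b=T_{-1}$. Properties 1) and 3) hold by construction. Property 2) holds because $R_j\Lambda_b=T_j$ vanishes on $H_j$. \hfill$\square$

\section{Proof of Lemma 3}

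\emph{Proof}. The idea is to run the controller on a simulated history, and then to replace the simulated modes by the true ones, one at a time. Inputs acting at times $q+1,\ldots,q+d-1$ do not depend on $\theta_q$, and neither do their coefficients. So they do not appear in the correction for $\theta_q$. In that correction we can use the bounded map of Lemma 2 up to time $q+d-1$, and restart the construction at time $q+d$.

\emph{(1) Construction.} Let $\omega_k=\Pp(y_1,\ldots,y_k\in Y_0)$, with $\omega_0=1$. By (\ref{alpha}), $\omega_k^{1/k}\to\alpha$. By (\ref{cut}), $\lambda\omega_k\omega_l\leq\omega_{k+l}\leq\lambda^{-1}\omega_k\omega_l$. So $\omega_k/\lambda$ is submultiplicative, and
\begin{equation}
\omega_k\geq\lambda\alpha^k.\label{omega}
\end{equation}

We define $G_N$ by induction on $N$. Let $(\theta^*,y^*)$ be an independent copy of $(\theta,y)$, conditioned on $y^*\in Y_0^N$. Let $\E^*$ be expectation over this copy. For $0\leq k\leq N$ put
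\[
(M_kF)(\theta)=\E^*F(\theta^*_{\leq k},\theta_{>k};y^*).
\]
The argument of $F$ lies in the support of $(\theta,y)$, because $y^*\in Y_0^N$. For $1\leq q\leq N$ put $\Delta_q=M_{q-1}-M_q$.

Split $\{1,\ldots,N\}$ into its intersections with
\[
I_1=[1,q+r],\qquad I_2=[q+r+1,q+d-1],\qquad I_3=[q+d,N].
\]
Let $U_q$ be the tensor product of the identity on $I_1$, the map $\Lambda$ of Lemma 2 on $I_2$, and the transfer $G_{N-q-d+1}$ on $I_3$. Factors on empty intervals are omitted. Then $U_qF$ is a function of $(\theta,y_{\leq q+r})$, and $U_q$ fixes every such function. Define
\begin{equation}
G_N=M_N+\sum_{q=1}^N\Delta_qU_q.\label{G}
\end{equation}
The operator $U_q$ acts only on coordinates after $q$. The arguments in $M_{q-1}$ and $M_q$ differ only in the $q$th mode. Hence
\begin{equation}
\Delta_qU_qF=0\quad\text{whenever $F$ does not involve $\theta_q$.}\label{kill}
\end{equation}

\emph{(2) $G_N$ is a transfer.} If $f\in\cX_N$, then $U_qf=f$ for all $q$, and (\ref{G}) telescopes to $M_0f=f$. This is (T1).

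Let $F=gf$ be as in (T2). We divide the terms of (\ref{G}) into three groups.

For $q\geq s$ we have $U_qF=F$. These terms and $M_NF$ add up to $M_{s-1}F=(\E^*g)f$, which is a constant multiple of $f$.

For $s-d<q<s$, the function $F$ does not involve $\theta_q$. These terms vanish by (\ref{kill}).

For $q\leq s-d$, the time $s$ lies in $I_3$. Write $g$ as a finite sum of products $g_1g_2g_3$, where $g_j$ depends only on those variables among $(\theta_{\leq s-d},y_{\leq s+r})$ whose times lie in $I_j$. By Lemma 2, $\Lambda g_2$ is a function of $\theta_{\leq s-d}$. By induction, the transfer on $I_3$ maps $g_3f$ to $\tilde g_3f$, where $\tilde g_3$ is a function of $\theta_{\leq s-d}$ that does not depend on $f$. So $U_qF=\bar gf$, where $\bar g$ is a function of $(\theta_{\leq s-d},y_{\leq q+r})$ that does not depend on $f$. Since $q<s$, we get $\Delta_qU_qF=(\Delta_q\bar g)f$, and $\Delta_q\bar g$ is a function of $\theta_{\leq s-d}$.

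Adding the three groups proves (T2).

\emph{(3) The norm of one term.} Put $\gamma_j=\|G_j\|^2$ for $j\geq1$, and $\gamma_j=1$ for $j\leq0$. By (\ref{cut}) and Lemma 2,
\begin{equation}
\|U_q\|^2\leq\lambda^{-4}\varepsilon^{-4/\lambda}\gamma_{N-q-d+1}.\label{U}
\end{equation}

Let $k\in\{q-1,q\}$. We compare the law of $(\theta^*_{\leq k},\theta_{>k};y^*_{\leq q+r})$ with that of $(\theta;y_{\leq q+r})$. Consider a point $(a;b)$ with all entries of $b$ in $Y_0$. Put
\[
P_1=\Pp(\theta_{\leq k}=a_{\leq k},\,y_{\leq k}=b_{\leq k}),\qquad P_2=\Pp(\theta_{>k}=a_{>k}).
\]
By (\ref{cut}) and (\ref{omega}), the first law gives this point probability at most
\[
\lambda^{-1}\frac{\omega_{N-k}}{\omega_N}P_1P_2\leq\frac{\lambda^{-2}}{\omega_k}P_1P_2\leq\lambda^{-3}\alpha^{-q}P_1P_2.
\]
The second law gives it probability at least $\lambda\varepsilon^{r+1}P_1P_2$. By Jensen's inequality, every function $Z$ of $(\theta,y_{\leq q+r})$ therefore satisfies
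\[
\|M_kZ\|^2\leq\lambda^{-4}\varepsilon^{-r-1}\alpha^{-q}\|Z\|^2.
\]
Combine this with (\ref{U}). Since also $\|M_N\|^2\leq1/\omega_N$, we obtain
\begin{equation}
\|\Delta_qU_q\|^2\leq\tfrac12C_r\alpha^{-q}\gamma_{N-q-d+1},\qquad\|M_N\|^2\leq\lambda^{-1}\alpha^{-N}.\label{term}
\end{equation}

\emph{(4) Adding the terms.} For $F\in\cH_N$ let $F_q=\E[F\mid\theta_{\geq q},y]$, $0\leq q\leq N+1$. Thus $F_0=F_1=F$ and $F_{N+1}=\E[F\mid y]$. We claim that
\begin{equation}
\Delta_qU_qF=\Delta_qU_q(F_{q-1}-F_{q+1}),\qquad M_NF=M_NF_{N+1}.\label{mart}
\end{equation}
The map $F\mapsto F_{q-1}$ averages $\theta_{\leq q-2}$ with a kernel that depends only on $\theta_{q-1}$ and $y_{\leq q-2}$. It acts on coordinates before $q$, so it commutes with $U_q$. The starred copy is conditioned only on an event concerning $y^*$, so it has the same kernel. Performing this average first therefore changes neither $M_{q-1}$ nor $M_q$. This shows $\Delta_qU_qF=\Delta_qU_qF_{q-1}$. By (\ref{kill}), $\Delta_qU_qF_{q+1}=0$. The second identity in (\ref{mart}) holds because $M_NF=\E[F\mid y\in Y_0^N]$.

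The sequence $F_q$ is a reverse martingale. Its increments are orthogonal, so
\[
\|F_{N+1}\|^2+\sum_{q=1}^N\|F_{q-1}-F_{q+1}\|^2\leq2\|F\|^2.
\]
Insert (\ref{mart}) in (\ref{G}), and use (\ref{term}) and the Cauchy--Schwarz inequality. This gives
\begin{equation}
\gamma_N\leq2\lambda^{-1}\alpha^{-N}+C_r\sum_{q=1}^N\alpha^{-q}\gamma_{N-q-d+1}.\label{renewal}
\end{equation}

By hypothesis $K>1/\alpha$ and
\[
\eta\triangleq C_rK^{1-d}\sum_{q\geq1}(\alpha K)^{-q}=\frac{C_r}{(\alpha K-1)K^{d-1}}<1.
\]
Take $M=(2\lambda^{-1}+dC_r)/(1-\eta)$. At most $d$ terms of the sum in (\ref{renewal}) have $N-q-d+1\leq0$, and each is at most $\alpha^{-N}$. If $\gamma_j\leq MK^j$ for $1\leq j<N$, it follows that
\[
\gamma_N\leq(2\lambda^{-1}+dC_r)K^N+\eta MK^N=MK^N.
\]
Induction proves the lemma. \hfill$\square$

\section{Proof of Theorem 1}

\emph{Proof}. (1) For $r<d$, Lemmas 1 and 3 show that $K_{d,r}$ is at most the positive root of $(\alpha K-1)K^{d-1}=C_r$. This gives (\ref{main}). For $r\geq d$, (\ref{easy}) shows that the left side of (\ref{main}) is at most $\varepsilon^{-d}\leq C_r$.

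If $K_{d,r}>1/\alpha$, then (\ref{main}) gives $\alpha K_{d,r}-1\leq C_r\alpha^{d-1}$. This proves the upper bound in (\ref{zero}).

If $\alpha=1$, put $z=(d-1)\log K_{d,r}$. Since $\log K\leq K-1$, (\ref{main}) gives
\begin{equation}
ze^z\leq dC_r.\label{lambert}
\end{equation}
For fixed $r$ this implies $z\leq\log d-\log\log d+O(1)$. As $\log K_{d,r}\leq\log\kappa$, the upper bound in (\ref{law}) follows.

(2) We next show that the plant (\ref{scalar}) has
\begin{equation}
\rho_d\geq\lambda^{1/d}.\label{blind}
\end{equation}
Take $x(0)=1$, zero initial inputs and any forecast-free controller. Let $\Pp^\circ$ be the law under which consecutive blocks of $d$ modes are independent, each with its stationary law. Under $\Pp^\circ$, the mode $\theta(t)$ has law $\pi$ and is independent of $\theta(0),\ldots,\theta(t-d)$. Every increment of (\ref{scalar}) then has mean zero. So $\E^\circ x(N)=1$ and $\E^\circ x(N)^2\geq1$. By (\ref{cut}), $\Pp\geq\lambda^{N/d}\Pp^\circ$ on the first $N$ modes. This proves (\ref{blind}).

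In parts (3) and (4) we first put $u(0)=\cdots=u(d-1)=0$. For any initial data and $T=2d$, the state $x(T)=x(d)$ is then known at time $T-d$.

(3) Suppose that $W$ has a zero entry. Apply zero input until the first $t\geq T$ with $y(t)\notin Y_0$. At that time choose $u_i(t-d)=-x(T)$ for every mode $i$ compatible with $y(t)$. At least one mode is excluded, and its component can be chosen to make $\sum_i\pi_iu_i=0$. The state becomes zero and is kept there. Hence $\E x(N)^2\leq C\omega_{N-T}$, so that $\rho^W_{d,r}\leq\alpha$. With (\ref{blind}), this gives the lower bound in (\ref{zero}).

If $Y_0$ is empty, the same controller gives $\rho^W_{d,r}=0$. The value is then infinite, as stated in Section 2.

(4) Suppose that $W$ has no zero entry. Choose $y^\circ$ such that $W_{iy^\circ}$ is not constant in $i$. Put
\[
b_i=W_{iy^\circ}-\sum_j\pi_jW_{jy^\circ},\qquad v=\sum_i\pi_ib_i^2>0,\qquad Z_t=v^{-1}b_{\theta(t)}1_{\{y(t)=y^\circ\}}.
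\]
Then $\sum_i\pi_ib_i=0$ and $\E Z_t=1$. The covariances of the stationary sequence $Z_t$ decay geometrically. So the average of $\ell$ consecutive terms has variance at most $C/\ell$, with $C$ depending only on $\Pi$ and $W$.

For $T\leq t<T+\ell$ choose
\[
u_i(t-d)=-\frac{x(T)}{\ell v}\,b_i1_{\{y(t)=y^\circ\}},
\]
and let the next $d$ inputs be zero. Then
\[
x(T+\ell+d)=x(T+\ell)=x(T)\Big(1-\frac1\ell\sum_{t=T}^{T+\ell-1}Z_t\Big).
\]
This state is known at time $T+\ell$, so the procedure can be repeated with period $\ell+d$. The state at the start of a period depends only on earlier modes and forecasts. By (\ref{cut}), each period multiplies the second moment by at most $C/(\lambda\ell)$. With (\ref{blind}) we obtain
\[
d\log K_{d,r}\geq\log\lambda+\frac{d}{d+\ell}\log\frac{\lambda\ell}{C}.
\]
For $\ell=\lceil d/\log d\rceil$, the right side is $\log d-\log\log d+O(1)$. This proves (\ref{law}). The limit $1/\alpha$ follows from (\ref{zero}) and (\ref{law}). \hfill$\square$

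\section{Proof of Theorem 2}

\emph{Proof}. (1) The upper bound in (\ref{horizon}) is (\ref{easy}). For a probability vector $w$ on $\Theta$ put
\[
H(w)=\sum_{y\in Y_0}\Big(\sum_i\frac{w_i}{W_{iy}}\Big)^{-1}.
\]
Replace the maximum over $i$ in (\ref{kappa}) by a maximum over $w$. The resulting function is linear in $w$ and convex in $\tau$, so the minimax theorem applies. Minimizing over $\tau$ gives $\kappa=\max_w1/H(w)$. By continuity, it is enough to prove the lower bound with $1/H(w)$ in place of $\kappa$, for each $w$ with positive entries.

For $a\in\Theta^{r+1}$, let $P(a)$ be its stationary probability and put $w(a)=\prod_jw_{a_j}$. Let the input range over the vectors $(u_a)$ with $\sum_aw(a)u_a=0$. Consider
\begin{equation}
z(t+r+d)=\sqrt{\frac{w(a(t))}{P(a(t))}}\,\big[z(t)+u_{a(t)}(t-d)\big],\qquad a(t)=(\theta(t),\ldots,\theta(t+r)).\label{block}
\end{equation}
This recursion has a realization of the form (\ref{sys}). The state consists of $z$ and a chain of $r+d-1$ registers. At time $t$, form the function
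\[
a\mapsto\sqrt{w(a)/P(a)}\,[z(t)+u_a(t-d)].
\]
At this and each later step, substitute the current mode for its first free argument, if one remains, and pass the result to the next register. After $r+d$ steps the resulting scalar is stored in $z$. Each of these operations is linear and depends only on the current mode. For $t\geq d$, the value $z(t)$ is known at time $t-d$.

Given the modes and forecasts at times up to $t-d$, the probability that $a(t)=a$ is $P(a)(\Pi^d)_{\theta(t-d)a_1}/\pi_{a_1}$. It lies between $\lambda P(a)$ and $\lambda^{-1}P(a)$, and it equals $P(a)$ for independent modes.

For a forecast-free controller and $t\geq d$, Jensen's inequality gives
\[
\E z(t+r+d)^2\geq\lambda\,\E\sum_aw(a)[z(t)+u_a(t-d)]^2\geq\lambda\,\E z(t)^2.
\]
With $z(0)=1$ and zero initial inputs, $z(r+d)\neq0$. Hence $\rho_d\geq\lambda^{1/(r+d)}$.

A controller with forecast also sees $b=(y(t),\ldots,y(t+r))$. Put $W(b|a)=\prod_jW_{a_jb_j}$. If $b\in Y_0^{r+1}$, choose the input so that
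\[
z(t)+u_a(t-d)=\frac{z(t)}{W(b|a)}\Big(\sum_{c}\frac{w(c)}{W(b|c)}\Big)^{-1}.
\]
Otherwise choose a word $c$ with $W(b|c)=0$. Let $z(t)+u_a(t-d)$ equal $z(t)/w(c)$ for $a=c$, and zero for all other $a$. Both choices satisfy the input constraint, and the second gives $z(t+r+d)=0$. Under this controller, $z(t)$ depends only on modes and forecasts at times up to $t-d$. Therefore
\[
\E z(t+r+d)^2\leq\lambda^{-1}\sum_{b\in Y_0^{r+1}}\Big(\sum_c\frac{w(c)}{W(b|c)}\Big)^{-1}\E z(t)^2=\lambda^{-1}H(w)^{r+1}\E z(t)^2.
\]
After an initial transient, the registers are bounded by a constant times recent values of $|z|$. So $\rho^W_{d,r}\leq(\lambda^{-1}H(w)^{r+1})^{1/(r+d)}$. This proves (\ref{horizon}). For independent modes, both factors of $\lambda$ are absent.

(2) Suppose that $W$ has no zero entry and that $d$ is large. For $r\geq d$, the upper bound in (\ref{order}) follows from (\ref{easy}). For $r<d$, (\ref{lambert}) and (\ref{Cr}) give $(d-1)\log K_{d,r}\leq\log(dC_r)\leq C(r+\log d)$.

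For $r\leq\log d$, the lower bound follows from $\log K_{d,r}\geq\log K_{d,0}\geq(\log d)/(2d)$. For $r>\log d$ it follows from (\ref{horizon}), because then $(r+1)\log\kappa+2\log\lambda\geq\frac14(r+\log d)\log\kappa$. \hfill$\square$

\section{Proof of Theorem 3}

\emph{Proof}. We represent the modes by a chain that satisfies Assumption 1. Let $\varphi_0,\varphi_1,\ldots$ be independent, identically distributed random tables, independent of the sampled chain $\theta(jh)$. For each pair $(i,l)$, a table contains a path of $h-1$ intermediate modes, distributed as the chain conditioned on $\theta(0)=i$ and $\theta(h)=l$. Fill in the modes between times $jh$ and $(j+1)h$ from the appropriate entry of $\varphi_{j+1}$. This reproduces the law of $\theta$.

The chain $\zeta_j=(\theta(jh),\varphi_j)$ is stationary and has positive transition probabilities on its finite state space. The modes at times $jh\leq t<(j+1)h$ are functions of $(\zeta_j,\zeta_{j+1})$. Given $\zeta$, the corresponding blocks of forecasts are independent. The law of the $j$th block is the row $(\zeta_j,\zeta_{j+1})$ of a stochastic matrix $V$ with positive entries.

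Let $S$ be a stochastic matrix on the state space of $\zeta$, with positive entries and close to the identity. Then $(S\otimes S)^{-1}V$ has positive entries and unit row sums. Let $z_j=(z_j^-,z_j^+)$ consist of two conditionally independent outputs of $S$ with input $\zeta_j$. Drawing the $j$th block of forecasts from the row $(z_j^+,z_{j+1}^-)$ of $(S\otimes S)^{-1}V$ reproduces the law of $(\theta,y)$. The pair $(\zeta,z)$ satisfies Assumptions 1 and 2, with $\alpha=1$.

Let $\sigma>\rho^W_{d,r}$, and take controllers as in part (2) of Appendix A. Replace each input by its conditional expectation given $(\zeta,z)$. By Jensen's inequality this does not increase $\E|x(N)|^2$. Put
\[
D=\lfloor d/h\rfloor-1,\qquad R=\lceil r/h\rceil+1.
\]
An input acting at a time $t$ with $jh\leq t<(j+1)h$ is now a function of $(\zeta_{\leq j-D},z_{\leq j+R})$. Its coefficient in (\ref{voc}) is a function of $\zeta_{\geq j}$.

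For large $d$ we have $R<D$. Lemma 3 then gives $(D,R)$-transfers for $(\zeta,z)$, with a growth constant $K$ satisfying
\[
\log K=\frac{\log D-\log\log D+O(1)}{D}.
\]
Apply the transfer of length $N/h+O(1)$ to (\ref{voc}), and then take the conditional expectation given $\theta$. The conditional law of $\zeta_{\leq j-D}$ given $\theta$ depends only on the modes up to time $(j-D)h$. Since $(j-D)h\leq t-(d-2h)$, the resulting inputs form a forecast-free controller for the delay $d-2h$. Its final second moment is at most $C(K^{1/h}\sigma)^N$, with $C$ independent of $N$.

Part (1) of Appendix A gives $\rho_{d-2h}\leq K^{1/h}\sigma$. Since $Dh=d+O(1)$, this proves (\ref{ergodic}). Finally, $\rho_d$ is nondecreasing in $d$ and is bounded by the rate of the uncontrolled plant, so it converges. The last assertion follows from (\ref{ergodic}) and $\rho^W_{d,r}\leq\rho_d$. \hfill$\square$

\section{Proof of Theorem 4}

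\emph{Proof}. The proof of Lemma 1 applies to $p$th moments, with the $p$th power of the $L^p$ operator norm in place of $\|G_N\|^2$. Only the superposition constant changes, from $n$ to $n^p$.

We replace the map of Lemma 2 by an explicit one. On an interval of length $b$, let $(\bar\theta,\bar y)$ be an independent, unconditioned copy of $(\theta,y)$. Fix $y^\circ\in Y_0$, write $y^{(j)}=(y_{<j},y^\circ,\bar y_{>j})$, and put
\[
\Lambda_bF=\E F+\sum_{j=1}^b\E\big[F(\theta_{\leq j},\bar\theta_{>j};y^{(j)})-F(\theta_{<j},\bar\theta_{\geq j};y^{(j)})\,\big|\,\theta\big].
\]
For $F\in\cX_b$ this expression telescopes to $F$. The $j$th summand is a function of $\theta_{\leq j}$, and it vanishes if $F$ does not involve $\theta_j$. So properties 1) and 2) of Lemma 2 hold. By (\ref{cut}), each argument of $F$ has density at most $(\lambda\varepsilon)^{-1}$ with respect to the law of $(\theta,y)$. Hence the $L^p$ norm of $\Lambda_b$ is at most $1+2b(\lambda\varepsilon)^{-1/p}$.

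For $d>r$, use this map in (\ref{G}). Parts (1) and (2) of Appendix C are unchanged, and so are the comparisons of probability laws in part (3). Under a product measure, the $L^p$ norm of a tensor product is at most the product of the norms. Let $\nu_N$ be the $L^p$ norm of $G_N$, with $\nu_N=1$ for $N\leq0$. The triangle inequality gives
\[
\nu_N\leq C\alpha^{-N/p}+Cd\sum_{q=1}^N\alpha^{-q/p}\nu_{N-q-d+1},
\]
with $C$ independent of $d$ and $N$.

Fix $K>1/\alpha$. Then $K>1$, so for all large $d$,
\[
\frac{Cd\,K^{(1-d)/p}}{(\alpha K)^{1/p}-1}<1.
\]
The induction following (\ref{renewal}) gives $\nu_N\leq MK^{N/p}$. Hence $\limsup_{d\to\infty}K^{(p)}_{d,r}\leq1/\alpha$.

If $\alpha=1$, the matching lower bound is $K^{(p)}_{d,r}\geq1$. If $\alpha<1$, parts (2) and (3) of Appendix D apply to $p$th moments, because $\E^\circ|x(N)|^p\geq|\E^\circ x(N)|^p$. They give $K^{(p)}_{d,r}\geq\lambda^{1/d}/\alpha$. \hfill$\square$

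\begin{thebibliography}{99}

\bibitem{CFM05} O. L. V. Costa, M. D. Fragoso and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.

\bibitem{Art82} Z. Artstein, ``Linear systems with delayed controls: a reduction,'' \emph{IEEE Trans. Autom. Control}, vol. 27, pp. 869--879, 1982.

\bibitem{ZLXF15} H. Zhang, L. Li, J. Xu and M. Fu, ``Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise,'' \emph{IEEE Trans. Autom. Control}, vol. 60, pp. 2599--2613, 2015.

\bibitem{TLZ15} C. Tan, L. Li and H. Zhang, ``Stabilization of networked control systems with both network-induced delay and packet dropout,'' \emph{Automatica}, vol. 59, pp. 194--199, 2015.

\bibitem{MMB08} I. Matei, N. C. Martins and J. S. Baras, ``Optimal linear quadratic regulator for Markovian jump linear systems, in the presence of one time-step delayed mode observations,'' in \emph{Proc. 17th IFAC World Congress}, 2008.

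\bibitem{ZD19} Y. Zacchia Lun and A. D'Innocenzo, ``Stabilizability of Markov jump linear systems modeling wireless networked control scenarios,'' arXiv:1907.12403, 2019.

\bibitem{HLZ18} C. Han, H. Li and H. Zhang, ``Optimal control for discrete-time Markov jump linear system with control input delay,'' arXiv:1808.06228, 2018.

\bibitem{HLZ19} C. Han, H. Li and H. Zhang, ``Optimal stabilization control for discrete-time Markov jump linear system with control input delay,'' arXiv:1902.06235, 2019.

\bibitem{CFT15} O. L. V. Costa, M. D. Fragoso and M. G. Todorov, ``A detector-based approach for the $H_2$ control of Markov jump linear systems with partial information,'' \emph{IEEE Trans. Autom. Control}, vol. 60, pp. 1219--1234, 2015.

\bibitem{RS19} G. Ranade and A. Sahai, ``Control capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019; arXiv:1701.04187.

\bibitem{ACR21} R. Arya, C.-Y. Chiu and G. Ranade, ``Stabilizability of vector systems with uniform actuation unpredictability,'' arXiv:2105.04652, 2021.

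\bibitem{SM06} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 3369--3395, 2006.

\bibitem{GOR25} F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta and L. Lami, ``Umlaut information,'' arXiv:2503.18910, 2025.

\bibitem{ALO20} N. Anari, K. Liu and S. Oveis Gharan, ``Spectral independence in high-dimensional expanders and applications to the hardcore model,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2020.

\bibitem{CE22} Y. Chen and R. Eldan, ``Localization schemes: a framework for proving mixing bounds for Markov chains,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2022.

\bibitem{Arv75} W. Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol. 20, pp. 208--233, 1975.

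\bibitem{Par78} S. Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{J. Funct. Anal.}, vol. 30, pp. 311--328, 1978.

\end{thebibliography}

\end{document}
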